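\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Linear Direct Coupling Coherent Quantum Observers for Finite Level Plants: Mean Square Tracking and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies closed, time-invariant observers which consist of finitely many harmonic oscillators, coupled bilinearly to a finite level quantum plant with an arbitrary known Hamiltonian. The observer starts in the vacuum. It is asked to track given plant variables with arbitrarily small mean square error over every time window of a prescribed length, while disturbing these variables arbitrarily little for all time. This is shown to be possible if and only if the variables commute with each other. A measurement-based observer can do the same only if they are also constants of the motion. It is further shown that an oscillator system of the same kind, started in a coherent state, can reproduce the effect on the plant of any initially uncorrelated, time-invariant, finite level controller or environment, to any accuracy and uniformly in time. Both constructions allow coupling to all plant variables, and neither bounds the number of modes or the gains. A precessing qubit is treated as an example.
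\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system whose variables estimate those of a quantum plant without any measurement being made. Field coupled observers have been developed for linear plants \cite{MJ12,VP13,GA16} and for finite level plants \cite{MEPUJ13}. Observers which interact with a closed plant only through a Hamiltonian were introduced by Petersen in \cite{P14a}.

The starting point of the present work is \cite{P14b}, where the plant is a qubit and the observer is one harmonic oscillator. In that paper, the time average of an observer quadrature converges to a chosen spin operator, and this spin operator is not disturbed. Observer networks and observer measurements are added in \cite{P15,PH17}. The construction of \cite{P14b} requires the plant Hamiltonian to vanish, so the quantity being estimated never changes. Also, only the average of the error tends to zero, and its mean square stays large.

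For linear plants, these two limitations are addressed in \cite{P17} and \cite{VP18}. The paper \cite{P17} follows an oscillating variable whose values at different times commute, which is the quantum nondemolition condition of \cite{CTDSZ80,TC12}. The paper \cite{VP18} optimizes a compromise between mean square error and back-action. For a finite level plant, a nondemolition variable is necessarily constant. This raises two questions. Can a linear observer follow a variable which actually moves, such as a component of a precessing spin, without changing its motion? More generally, how much is lost by requiring the system attached to a finite level plant to be linear?

This paper answers both questions for closed, time-invariant oscillator systems with finitely many modes and a positive definite energy matrix. The plant Hamiltonian is arbitrary but known, every plant variable is available for coupling, and the order and gains of the observer are unrestricted.

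The first answer is Theorem \ref{T2}. Plant variables can be tracked from the vacuum, with arbitrarily small windowed mean square error and arbitrarily small back-action on them for all time, if and only if they commute \emph{at equal times}. By Theorem \ref{T1}, a measurement-based observer can achieve this only for constant variables, and the same holds for the coupling used in \cite{P14b}. Hence coherent observers are strictly more capable than measurement-based ones for every variable which moves. Separations of a different kind, for linear plants, are given in \cite{Y14}.

The second answer is Theorem \ref{T3}. As seen from the plant, any initially uncorrelated, time-invariant, finite level controller or environment can be replaced by a linear one in a coherent state, with an arbitrarily small error which does not grow with time. The usual justification of oscillator models \cite{FV63,CL83} assumes that each degree of freedom of the environment is only weakly perturbed, and equivalence theorems such as \cite{STLPH22} compare two Gaussian environments. It is also known that time-dependent controls can synthesize arbitrary oscillator states \cite{LE96} and arbitrary open dynamics \cite{LV01}. Theorem \ref{T3} needs no weak coupling assumption, no time-dependent control and no finite horizon.

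Several ingredients are borrowed. The transformation in Section \ref{S5} is of the type used in \cite{FG61,A12}, and the reversible following of a slow system by fast oscillators is discussed in \cite{U00}. Generating interactions through virtual excitations is the idea behind perturbation gadgets \cite{KKR06,OT08,CMP18}, whose dynamical error bounds grow with time. Effective generators which are valid for all time appear in \cite{BFNPY21}. What is needed here is to \emph{prescribe} such a generator exactly, on many energy levels at once, using only linear modes. We do this by a duality argument followed by a fixed point argument.

\section{Quantum Systems}
The plant has Hilbert space $\C^d$, $d\geq2$. Its variables $x_p$ form a basis of the traceless Hermitian matrices; for a qubit, these are the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. The plant Hamiltonian is $H_p=r_p^Tx_p$, and the variables to be estimated are the components $z_{pi}$ of $z_p=C_px_p$. Without an observer, they follow the \emph{free trajectory}
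\begin{equation}
z_{fi}(t)=e^{\ii H_pt}z_{pi}e^{-\ii H_pt}.
\end{equation}

A \emph{linear observer} consists of finitely many modes $a_j=(q_j+\ii p_j)/2$, $[a_j,a_k^\dagger]=\delta_{jk}$, on a Fock space $\mathfrak H_o$ with vacuum $\Omega$. Its output is $z_o=C_ox_o$, where $x_o$ is the vector of quadratures and $C_o$ is a real matrix. Up to an additive constant, the Hamiltonian of the augmented system is
\begin{equation}\label{Ha}
H_a=H_p+\sum_j\left(\omega_ja_j^\dagger a_j+M_ja_j^\dagger+M_j^\dagger a_j\right),\qquad \omega_j>0,\quad M_j\in\C^{d\times d},\quad \tr M_j=0 .
\end{equation}
This is the Hamiltonian $r_p^Tx_p+x_p^TR_cx_o+\frac12x_o^TR_ox_o$ of \cite{P14b}, with several modes and a diagonal matrix $R_o>0$. By the Kato--Rellich theorem, $H_a$ is self-adjoint on the domain of the total number operator, is bounded below and has compact resolvent. We write $X(t)=e^{\ii H_at}Xe^{-\ii H_at}$.

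The observer starts in a known unit vector $\chi$, and the plant state $\psi$ is unknown. Define the isometry $J\psi=\psi\otimes\chi$ and put
\[
\|X\|_\chi=\|XJ\|.
\]
For self-adjoint $X$, the number $\|X\|_\chi^2$ is the largest expectation of $X^2$ over all initial plant states. The Hilbert--Schmidt norm is denoted by $\|\cdot\|_2$. For the displacement operator $D(\beta)=e^{\beta a^\dagger-\bar\beta a}$, $\beta\neq0$, we will need
\begin{equation}\label{Dmat}
\langle n|D(\beta)|0\rangle=e^{-|\beta|^2/2}\frac{\beta^n}{\sqrt{n!}},\qquad
\langle n|D(\beta)|1\rangle=\left(\frac n\beta-\bar\beta\right)\langle n|D(\beta)|0\rangle .
\end{equation}

\section{Direct Coupling Tracking Observers}
Let $e_i=z_{oi}-z_{pi}$ be the estimation error. The requirement in \cite{P14b} is
\begin{equation}\label{old}
\lim_{T\to\infty}\frac1T\int_0^Te_i(t)\,dt=0 .
\end{equation}
We instead place the square of the error inside the average, and we ask that the estimated variables stay on their free trajectory. Both quantities are measured in the root mean square sense of \cite{O03}.

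\begin{definition}\label{D1}
Let $\epsilon,T>0$. An observer is \emph{$(\epsilon,T)$-tracking} if, for all $i$ and all $t\geq0$,
\begin{equation}\label{track}
\|z_{pi}(t)-z_{fi}(t)\|_\chi\leq\epsilon,\qquad
\frac1T\int_t^{t+T}\|e_i(s)\|_\chi^2\,ds\leq\epsilon^2 .
\end{equation}
\end{definition}

This definition also applies to a \emph{general observer}. By this we mean any Hilbert space $\mathfrak H_o$ with a unit vector $\chi$, any unitary evolution $U(t)$ on $\C^d\otimes\mathfrak H_o$, and any self-adjoint operators $y_i(t)$ on $\mathfrak H_o$, with $z_{pi}(t)=U(t)^\dagger z_{pi}U(t)$ and $z_{oi}(t)=U(t)^\dagger y_i(t)U(t)$. A general observer is \emph{measurement-based} if, for each $i$, the operators $z_{oi}(t)$, $t\geq0$, have commuting spectral projections. This is the case when the estimates are computed from a classical measurement record, with or without feedback; e.g., see \cite{BHJ07}.

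We first find what cannot be done. Fix $T$, and suppose that $(\epsilon,T)$-tracking observers exist for every $\epsilon>0$. Let $A_1,A_2$ be Hermitian plant matrices, let $Y_1,Y_2$ be commuting self-adjoint operators, and put $\epsilon_k=\|Y_k-A_k\|_\chi$. The matrix $(Y_1J)^\dagger Y_2J$ is Hermitian. Comparing it with $A_1A_2$ gives the following form of Ozawa's inequality \cite{O04}:
\begin{equation}\label{oz}
\tfrac12\|[A_1,A_2]\|\leq\epsilon_1\|A_2\|+\epsilon_2\|A_1\|+\epsilon_1\epsilon_2 .
\end{equation}
Choose a time $t$ with $\|e_i(t)\|_\chi\leq\epsilon$, and take $Y_1=z_{oi}(t)$, $Y_2=z_{pj}(t)$, $A_1=z_{fi}(t)$, $A_2=z_{fj}(t)$. Then $\epsilon_1\leq2\epsilon$, $\epsilon_2\leq\epsilon$ and $\|[A_1,A_2]\|=\|[z_{pi},z_{pj}]\|$. Letting $\epsilon\to0$ gives $[z_{pi},z_{pj}]=0$.

If the observers are measurement-based, we may take $Y_1=z_{oi}(t)$, $Y_2=z_{oi}(s)$, $A_1=z_{fi}(t)$, $A_2=z_{fi}(s)$. Averaging (\ref{oz}) over $[0,T]^2$ and letting $\epsilon\to0$ gives $[z_{fi}(t),z_{fi}(s)]=0$ on this square. By differentiation, $z_{pi}$ commutes with $[H_p,z_{pi}]$. Therefore
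\[
\|[H_p,z_{pi}]\|_2^2=\tr\big(H_p[[H_p,z_{pi}],z_{pi}]\big)=0 .
\]

Finally, suppose that the observers are linear and that every $M_j$ commutes with $z_{pi}$, as in \cite{P14b}. Then $\dot z_{pi}=\ii[H_p,z_{pi}]=-\ii[H_p,e_i]$, so the derivative of $J^\dagger z_{pi}(t)J$ has norm at most $2\|H_p\|\|e_i(t)\|_\chi$. With (\ref{track}), this gives $\|z_{fi}(t)-z_{pi}\|\leq(1+2T\|H_p\|)\epsilon$ on $[0,T]$. Again $[H_p,z_{pi}]=0$. These conclusions are collected in the next theorem.

\begin{theorem}\label{T1}
Fix $T>0$, and suppose that a general $(\epsilon,T)$-tracking observer exists for every $\epsilon>0$. Then the $z_{pi}$ commute with each other. If these observers are measurement-based, or are linear with couplings which commute with $z_{pi}$, then also $[H_p,z_{pi}]=0$.
\end{theorem}

\section{Assigning Effective Hamiltonians}
Both constructions start from a Hamiltonian with exactly degenerate eigenvalues, multiply it by a large gain, and then shape the motion inside finitely many eigenspaces. This section provides the tools. The first is standard degenerate perturbation theory \cite{K76}, in the form which we need.

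\begin{lemma}\label{L1}
Let $E$ be an isolated eigenvalue of finite multiplicity of a self-adjoint operator $H_0$, and let $V$ be an isometry onto its eigenspace. Let $W,W'$ be symmetric and $H_0$-bounded, with $V^\dagger WV=0$. For large $\lambda$, there are an isometry $\tilde V$ and a Hermitian matrix $K_\lambda$ such that
\[
(\lambda H_0+\sqrt\lambda\,W+W')\tilde V=\tilde V(\lambda E+K_\lambda).
\]
As $\lambda\to\infty$, we have $\tilde V\to V$ in the graph norm of $H_0$, and
\[
K_\lambda\to V^\dagger W'V-V^\dagger W(H_0-E)^{-1}WV,
\]
where the inverse is taken on the orthogonal complement of the eigenspace. With respect to the norm $\|W(H_0+\ii)^{-1}\|$, these statements are uniform on bounded sets of $(W,W')$, and $K_\lambda$ is continuous in $(W,W')$.
\end{lemma}

\begin{proof}
Put $\eta=\lambda^{-1/2}$. Let $P$ be the Riesz projection of $H_0+\eta W+\eta^2W'$ for a small circle about $E$, and set
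\begin{equation}\label{Vt}
\tilde V=PV(V^\dagger PV)^{-1/2}=V-\eta(H_0-E)^{-1}WV+O(\eta^2).
\end{equation}
The expansion follows from the Neumann series for the resolvent. This series converges as a series of operators into the domain of $H_0$, with the stated uniformity and continuity. The range of $\tilde V$ is the range of $P$, which is invariant, and this defines $K_\lambda$. Multiplying the defining equation on the left by $V^\dagger$ gives $V^\dagger(\eta^{-1}W+W')\tilde V=(I+O(\eta^2))K_\lambda$. Now substitute (\ref{Vt}).
\end{proof}

Let $H_0$ have the form (\ref{Ha}) with $H_p=0$. Consider finitely many of its eigenvalues $E_k$, with isometries $V_k$ onto the eigenspaces. We attach \emph{compensating modes} $b_\ell$ and form
\begin{equation}\label{comp}
H_a=\lambda\Big(H_0+\sum_\ell\nu_\ell b_\ell^\dagger b_\ell\Big)+\sum_\ell\sqrt{\lambda\theta_\ell}\,\big(M_\ell b_\ell^\dagger+M_\ell^\dagger b_\ell\big)+W' .
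\end{equation}
Here $\nu_\ell>0$, $\theta_\ell\geq0$, $\tr M_\ell=0$, and $W'$ is $H_p$ plus, possibly, further couplings to the modes of $H_0$. Thus (\ref{comp}) is again of the form (\ref{Ha}). Vectors are identified with their tensor products with the vacuum of any added modes.

Call the frequencies $\nu_\ell$ \emph{nonresonant} if $E_k-\sum_\ell n_\ell\nu_\ell$ is not an eigenvalue of $H_0$ for any $k$ and any nonzero vector of nonnegative integers $n_\ell$. In this case the added modes do not enlarge the chosen eigenspaces. By Lemma \ref{L1}, the effective Hamiltonian on level $k$ then converges to
\begin{equation}\label{shift}
V_k^\dagger W'V_k+\sum_\ell\theta_\ell S_k(\nu_\ell,M_\ell),\qquad
S_k(\nu,M)=-V_k^\dagger M^\dagger(H_0+\nu-E_k)^{-1}MV_k .
\end{equation}
The weights $\theta_\ell$ cannot be negative, and each mode shifts all of the levels. The next lemma gives a test for when the shifts can nevertheless be chosen freely.

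\begin{lemma}\label{L2}
Let $\mathcal X$ be a finite dimensional real inner product space. Let $S(\nu,M)\in\mathcal X$ be defined for $M$ in some set and for all but finitely many $\nu>0$, and be continuous in $\nu$. Suppose that
\begin{equation}\label{dual}
\langle F,S(\nu,M)\rangle\geq0\ \text{ for all }\nu,M\quad\Longrightarrow\quad F=0 .
\end{equation}
Then there are finitely many pairs $(\nu_\ell,M_\ell)$ with nonresonant frequencies, and continuous functions $\theta_\ell\geq0$, such that $X=\sum_\ell\theta_\ell(X)S(\nu_\ell,M_\ell)$ for all $X\in\mathcal X$.
\end{lemma}

\begin{proof}
By compactness of the unit sphere, there are finitely many pairs such that $\min_\ell\langle F,S(\nu_\ell,M_\ell)\rangle<0$ for every unit vector $F$. This persists under small changes of the $\nu_\ell$, so we can avoid the countably many resonance hyperplanes. The convex cone generated by these finitely many vectors is closed and has trivial dual cone. Hence it equals $\mathcal X$. Express the vectors of a basis, and their negatives, as nonnegative combinations of the generators. Splitting each coordinate of $X$ into its positive and negative parts then gives the $\theta_\ell$.
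\end{proof}

An approximate assignment would produce an error which grows with time. The last lemma makes the assignment exact.

\begin{lemma}\label{L3}
Let $\mathcal B$ be the closed unit ball about a point $X_*$ of a finite dimensional normed space. If $\Phi$ is continuous on $\mathcal B$ and $\|\Phi(X)-X\|\leq1$ there, then $\Phi(X)=X_*$ for some $X\in\mathcal B$.
\end{lemma}

\begin{proof}
Apply Brouwer's fixed point theorem to $X\mapsto X_*+X-\Phi(X)$.
\end{proof}

\section{Constructing a Direct Coupling Tracking Observer}\label{S5}
In this section the $z_{pi}$ commute, and we work in a basis in which they are diagonal. The observer has pointer modes, which carry the output, and compensating modes, which restore the motion of the plant. All modes start in the vacuum.

\subsection{The pointer modes}
Consider the diagonal matrices whose entries are the $d$th roots of unity in some order. They span the traceless diagonal matrices, since two of them which differ by a transposition have a difference proportional to $\kb ii-\kb jj$. Choose a basis $L_1,\dots,L_{d-1}$ among them, and write
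\[
z_{pi}=\sum_\alpha\big(\bar c_{i\alpha}L_\alpha+c_{i\alpha}L_\alpha^\dagger\big).
\]
Take modes $a_{\alpha j}$, $1\leq j\leq m$, with rationally independent frequencies $\omega_{\alpha j}>0$. Set $A_{\alpha j}=a_{\alpha j}-L_\alpha$ and
\begin{equation}\label{H0}
H_0=\sum_{\alpha,j}\omega_{\alpha j}A_{\alpha j}^\dagger A_{\alpha j},\qquad
z_{oi}=\frac1m\sum_{\alpha,j}\big(\bar c_{i\alpha}a_{\alpha j}+c_{i\alpha}a_{\alpha j}^\dagger\big).
\end{equation}
Since $L_\alpha$ is unitary and traceless, $H_0$ has the form (\ref{Ha}) with $H_p=0$. Also,
\begin{equation}\label{err}
e_i=\frac1m\sum_{\alpha,j}\big(\bar c_{i\alpha}A_{\alpha j}+c_{i\alpha}A_{\alpha j}^\dagger\big).
\end{equation}

Define the unitary operator $G=\prod_{\alpha,j}L_\alpha^{\,a_{\alpha j}^\dagger a_{\alpha j}}$. It satisfies
\[
G^\dagger A_{\alpha j}G=L_\alpha(a_{\alpha j}-1),\qquad GJ=J,\qquad [G,z_{pi}]=0 .
\]
Hence $G^\dagger H_0G$ acts on the oscillators alone. There it has simple eigenvalues $0=E_0<E_1<\cdots$, and its eigenvectors $\phi_k$ are products of displaced number states $D(1)|n_{\alpha j}\rangle$. The isometries $V_k\psi=G(\psi\otimes\phi_k)$ map onto the eigenspaces of $H_0$, and
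\begin{equation}\label{exp}
z_{pi}V_k=V_kz_{pi},\qquad J=\sum_k\gamma_kV_k,\qquad \gamma_k=\langle\phi_k,\Omega\rangle .
\end{equation}
The series converges in the graph norm of $H_0$. The purpose of using unitary couplings is that the $\gamma_k$ are scalars, so the initial state has the same plant component $\psi$ in every eigenspace.

When applied to $V_k\psi$ with $\|\psi\|=1$, the terms of (\ref{err}) are orthogonal. This gives $\|e_iV_k\psi\|^2=m^{-2}\sum_{\alpha,j}|c_{i\alpha}|^2(2n_{\alpha j}+1)$. Under the weights $|\gamma_k|^2$, each $n_{\alpha j}$ has mean $\|A_{\alpha j}J\psi\|^2=1$. Therefore
\begin{equation}\label{mean}
\sum_k|\gamma_k|^2\|e_iV_k\|_2^2=\frac{3d}m\sum_\alpha|c_{i\alpha}|^2 .
\end{equation}

\subsection{The compensating modes}
We now arrange that the plant component evolves exactly according to $H_p$ in as many eigenspaces as we please.

\begin{lemma}\label{L4}
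Given an integer $\bar k$ and $\delta>0$, there are finitely many modes $b_\ell$ with frequencies $\nu_\ell>0$ which have the following property. Put $h=H_0+\sum_\ell\nu_\ell b_\ell^\dagger b_\ell$. For all large $\lambda$, there are traceless matrices $\tilde M_\ell$, isometries $\tilde V_k$ and real numbers $\tilde E_k$ such that $H_a=H_p+\lambda h+\sum_\ell(\tilde M_\ell b_\ell^\dagger+\tilde M_\ell^\dagger b_\ell)$ satisfies
\begin{gather}
H_a\tilde V_k=\tilde V_k(\lambda\tilde E_k+H_p),\qquad |\tilde E_k-E_k|\leq\delta,\qquad \|(h+1)(\tilde V_k-V_k)\|\leq\delta\qquad(k\leq\bar k),\label{assign}\\
\|(\lambda^{-1}H_a-h)(h+1)^{-1}\|\leq\tfrac12 .\label{rel}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the space of tuples $(F_0,\dots,F_{\bar k})$ of traceless Hermitian $d\times d$ matrices. Let $S(\nu,M)$ be the tuple of traceless parts of the $S_k(\nu,M)$, for traceless $M$. We first verify (\ref{dual}).

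Suppose that $\sum_k\tr F_kS_k(\nu,M)\geq0$ for all $\nu,M$, and let $k$ be the largest index with $F_k\neq0$. Let $\nu$ decrease to $E_k-E_0$. The terms with smaller index remain bounded, while $S_k=-B^\dagger B/(\nu-E_k+E_0)+O(1)$ with $B=V_0^\dagger MV_k$. Hence
\begin{equation}\label{FB}
\tr(F_kB^\dagger B)\leq0\quad\text{whenever } B=V_0^\dagger MV_k,\ \tr M=0 .
\end{equation}
For $l\neq i$, we have $V_0^\dagger\kb liV_k=\kappa_{li}\kb li$. By (\ref{Dmat}), $|\kappa_{li}|$ is the product over the pointer modes of
\[
e^{-|u_\alpha-1|^2/2}\,\frac{|u_\alpha-1|^{n_{\alpha j}}}{\sqrt{n_{\alpha j}!}},\qquad u_\alpha=\frac{(L_\alpha)_{ii}}{(L_\alpha)_{ll}}\neq1 .
\]
Thus $M\mapsto B$ is a bijection of the matrices with zero diagonal.

\emph{The case $d\geq3$.} Taking $B=\kb lv$ with $v_l=0$ in (\ref{FB}) gives $\langle v,F_kv\rangle\leq0$. So every $2\times2$ principal submatrix of $F_k$ is negative semidefinite. Since $\tr F_k=0$, the diagonal of $F_k$ vanishes, and then so do its other entries. This contradiction proves (\ref{dual}).

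\emph{The case $d=2$.} Here matrices $B$ with zero diagonal are not enough, and we first modify $H_0$. Take $L_1=\sigma_3$ and
\[
H_\mu=H_0+\nu_0b_0^\dagger b_0+\mu\sigma_1(b_0+b_0^\dagger),\qquad \nu_0>E_{\bar k}.
\]
Let $N$ be the total number operator of the pointer modes. The operators $\Sigma_1=\sigma_1(-1)^N$ and $\Sigma_3=\sigma_3(-1)^{b_0^\dagger b_0}$ commute with $H_\mu$, and $\Sigma_jV_k=V_k\sigma_j$ for $j=1,3$. For small $\mu$, define $V_k^\mu$ by (\ref{Vt}) with $\eta=\mu$, $W=\sigma_1(b_0+b_0^\dagger)$ and $W'=0$. Then also $\Sigma_jV_k^\mu=V_k^\mu\sigma_j$.

It follows that $V_k^{\mu\dagger}H_\mu V_k^\mu$ commutes with $\sigma_1$ and $\sigma_3$, and so is a scalar. Hence the $V_k^\mu$, $k\leq\bar k$, map onto the lowest eigenspaces of $H_\mu$. Conjugating by $\sigma_1$ and $\sigma_3$ also shows that
\[
V_0^{\mu\dagger}\sigma_jV_k^\mu=\kappa_{jk}(\mu)\sigma_j,\qquad j=1,2,3,
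\]
for some scalars $\kappa_{jk}(\mu)$. At $\mu=0$, the bijection above gives $\kappa_{1k},\kappa_{2k}\neq0$, and $\kappa_{30}=1$. These coefficients remain nonzero for small $\mu$.

For $k\geq1$, write $\sigma_3=(I-2\Pi)\Sigma_3$, where $\Pi$ projects onto odd values of $b_0^\dagger b_0$. Since $V_0^{\mu\dagger}V_k^\mu=0$, the expansion (\ref{Vt}) gives
\[
\kappa_{3k}(\mu)I=-2(\Pi V_0^\mu)^\dagger\Pi V_k^\mu
=-2\mu^2\,V_0^\dagger\sigma_1(H_0+\nu_0)^{-1}(H_0+\nu_0-E_k)^{-1}\sigma_1V_k+O(\mu^3).
\]
The matrix multiplying $-2\mu^2$ is meromorphic in $\nu_0\in\C$. Its residue at $\nu_0=E_k$ is $E_k^{-1}\kappa_{10}(0)\kappa_{1k}(0)I\neq0$, so its zeros are isolated. Choose $\nu_0>E_{\bar k}$ away from these zeros for all $1\leq k\leq\bar k$. Then every $\kappa_{jk}(\mu)$ is nonzero for small $\mu\neq0$.

Fix such a $\mu$, small enough that the coupling to $b_0$ contributes at most $\delta/2$ to the two bounds in (\ref{assign}) and at most $1/4$ to (\ref{rel}). Replace $H_0,V_k$ by $H_\mu,V_k^\mu$ in (\ref{comp}), (\ref{shift}) and (\ref{FB}). Now $B$ ranges over all traceless matrices. Taking $B=\kb wv$ with $w\perp v$ gives $F_k\leq0$, and so $F_k=0$. This proves (\ref{dual}).

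\emph{Exact assignment.} Use (\ref{comp}) with $W'=H_p$, and let $X$ range over the unit ball about $X_*=(H_p,\dots,H_p)$. By Lemma \ref{L2}, there are weights, continuous in $X$, for which the traceless parts of (\ref{shift}) equal $X$. Let $\Phi(X)$ be the tuple of traceless parts of the effective Hamiltonians at finite $\lambda$. By Lemma \ref{L1}, $\Phi$ is continuous and tends uniformly to the identity. For large $\lambda$, Lemma \ref{L3} gives a point with $\Phi(X)=X_*$.

The scalar parts of the effective Hamiltonians are bounded, and we absorb them into $\lambda\tilde E_k$. The weights are also bounded independently of $\lambda$. Hence the remaining bounds in (\ref{assign}) and (\ref{rel}) hold for large $\lambda$.
\end{proof}

\subsection{The tracking conditions}
Let $\epsilon,T>0$ be given. First choose $m$ so that (\ref{mean}) is at most $\epsilon^2/8$ for every $i$. There is a constant $C$, depending only on the pointer modes, such that
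\[
\|e_i\Psi\|\leq C\|(H_0+1)\Psi\|\leq C\|(h+1)\Psi\|.
\]
Choose $\rho>0$ with $6\|z_{pi}\|\rho\leq\epsilon$ for all $i$ and $12C\rho\leq\epsilon$. By (\ref{exp}), there is a $\bar k$ with $\|(H_0+1)(J-\sum_{k\leq\bar k}\gamma_kV_k)\|\leq\rho$. Apply Lemma \ref{L4} with $\delta\leq\rho/(\bar k+1)$, and put
\[
\hat J(t)=\sum_{k\leq\bar k}\gamma_ke^{-\ii\lambda\tilde E_kt}\tilde V_k,\qquad R=J-\hat J(0).
\]
Then $\|(h+1)R\|\leq2\rho$. By (\ref{assign}), for all $t$,
\begin{equation}\label{evol}
e^{-\ii H_at}J=\hat J(t)e^{-\ii H_pt}+e^{-\ii H_at}R .
\end{equation}

Using $e^{-\ii H_pt}z_{fi}(t)=z_{pi}e^{-\ii H_pt}$ and $z_{pi}V_k=V_kz_{pi}$, we obtain
\begin{align*}
\|z_{pi}(t)-z_{fi}(t)\|_\Omega&=\|z_{pi}e^{-\ii H_at}J-e^{-\ii H_at}Jz_{fi}(t)\|\\
&\leq\|z_{pi}\hat J(t)-\hat J(t)z_{pi}\|+2\|z_{pi}\|\|R\|\leq6\|z_{pi}\|\rho\leq\epsilon .
\end{align*}
This is the first condition in (\ref{track}).

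By (\ref{rel}), the conserved quantity $\|(\lambda^{-1}H_a+1)\Psi\|$ lies between $\frac12$ and $\frac32$ times $\|(h+1)\Psi\|$. Hence $\|e_ie^{-\ii H_at}R\|\leq3C\|(h+1)R\|\leq\epsilon/2$, and (\ref{evol}) gives
\begin{equation}\label{eb}
\|e_i(t)\|_\Omega\leq\|e_i\hat J(t)\|_2+\epsilon/2 .
\end{equation}
For small $\delta$, the $\tilde E_k$ are separated uniformly in $\lambda$. Also $\|e_i(\tilde V_k-V_k)\|\leq C\delta$. Integrating the oscillating cross terms therefore gives, uniformly in $t$,
\[
\frac1T\int_t^{t+T}\|e_i\hat J(s)\|_2^2\,ds=\sum_{k\leq\bar k}|\gamma_k|^2\|e_i\tilde V_k\|_2^2+O\Big(\frac1{\lambda T}\Big).
\]
By (\ref{mean}), this is at most $\epsilon^2/4$ if $\delta$ is chosen small and then $\lambda$ large. With (\ref{eb}) and Minkowski's inequality, the second condition in (\ref{track}) follows.

Finally, the pointer modes obey $\dot a_{\alpha j}=-\ii\lambda\omega_{\alpha j}A_{\alpha j}$ exactly. By (\ref{err}), $e_i(t)$ is then the time derivative of a linear combination of quadratures. Applied to any vector in the domain of $H_a$, this combination is bounded in time by conservation of energy. So (\ref{old}) holds on that domain. Together with Theorem \ref{T1}, this proves the first main result.

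\begin{theorem}\label{T2}
Consider a finite level plant with any Hamiltonian $H_p$, and fix $T>0$. The following are equivalent.
\begin{enumerate}
\item The variables $z_{pi}$ commute with each other.
\item For every $\epsilon>0$, there is a general $(\epsilon,T)$-tracking observer.
\item For every $\epsilon>0$, there is a linear observer (\ref{Ha}) which is $(\epsilon,T)$-tracking when started in the vacuum, and which satisfies (\ref{old}) strongly on the domain of $H_a$.
\end{enumerate}
\end{theorem}

\begin{remark}
The window $T$ may be much shorter than any period of the plant, but it cannot be removed for these observers. Indeed $\|e_i(0)\|_\Omega\geq\|z_{pi}\|$, and $e_i(t)J$ returns arbitrarily close to its initial value because $H_a$ has discrete spectrum. The theorem says that the error is small at most instants of every window. A single reading of the output at such an instant gives the current value of the plant variable. Such a reading would in general disturb the later motion, in agreement with Theorem \ref{T1}.
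\end{remark}

\begin{remark}
Only the variables $z_{pi}$ are protected from back-action. The observer parameters depend on $H_p$, and the bounds for all time rely on exact tuning. If $H_p$ changes by $\delta H$, the first bound in (\ref{track}) increases by at most $4t\|z_{pi}\|\|\delta H\|$.
\end{remark}

\section{Constructing a Linear Equivalent of a Finite Level Controller}
We now consider an arbitrary finite level controller or environment. It has Hilbert space $\C^{d_c}$ and initial state $\xi$, and the closed loop Hamiltonian is any Hermitian matrix $H_*$ on $\C^d\otimes\C^{d_c}$. The plan is to build a linear observer with many degenerate levels, each of which contains an exact copy of $H_*$.

Let $\epsilon>0$. Choose an integer $n_0\equiv2\pmod{4d}$ and put $\mathcal I=\{n_0,\dots,2n_0-1\}$. Let $\chi$ be the state in which one mode $a_0$ is coherent with mean photon number $3n_0/2$ and all other modes are in the vacuum. Write $|n\rangle$ for the state with $n$ quanta in this mode and none elsewhere. By Chebyshev's inequality, for large $n_0$ there are coefficients $\gamma_n$ with
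\begin{equation}\label{coh}
\sum_{n\in\mathcal I}|\gamma_n|^2=1,\qquad \Big\|\chi-\sum_{n\in\mathcal I}\gamma_n|n\rangle\Big\|\leq\epsilon .
\end{equation}
Fix such an $n_0$ and put $\epsilon'=\epsilon/(6n_0)$.

\subsection{Reduction to a special form}
Label an orthonormal basis of $\C^{d_c}$ by \emph{sites} $s=0,\dots,d_c-1$, with $\xi$ as site $0$. We will append auxiliary sites $s=d_c,\dots,\bar s$. Let $\iota$ be the inclusion of $\C^d\otimes\C^{d_c}$ in $\C^d\otimes\C^{\bar s+1}$. On the larger space, consider matrices
\begin{equation}\label{special}
\sum_{i=1}^d\kb ii\otimes\Gamma_i+\sum_{s=1}^{\bar s}B_s\otimes\kb ss ,
\end{equation}
where each $\Gamma_i$ is real symmetric and each $B_s$ is Hermitian with zero diagonal.

The Hermitian matrices on $\C^d\otimes\C^{d_c}$ have a real basis consisting of matrices $w\kb{i,s}{j,s'}+\bar w\kb{j,s'}{i,s}$ with $w\in\{1,\ii\}$. To each basis element we assign its own auxiliary sites, and a weighted path in them.
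\begin{itemize}
\item If $i\neq j$, use one site $\alpha$ and the path $(i,\alpha),(j,\alpha)$, with edge weight $w$.
\item If $i=j$, use two sites $\alpha,\alpha'$, an index $l\neq i$, and the path $(i,\alpha),(l,\alpha),(l,\alpha'),(i,\alpha')$, with successive edge weights $w,-1,1$.
\end{itemize}
Define a Hermitian matrix $Q$ as follows. On each path it is tridiagonal, with zero diagonal and with these weights above the diagonal. It is the identity on the other basis vectors of the auxiliary sites, and it is zero on the range of $\iota$. Then $Q$ has the form (\ref{special}), and its kernel is the range of $\iota$. If $y,y'$ are the first and last vertices of a path, direct inversion gives
\[
(Q^{-1})_{yy}=(Q^{-1})_{y'y'}=0,\qquad (Q^{-1})_{yy'}=w .
\]

For a Hermitian matrix $X$ on $\C^d\otimes\C^{d_c}$, let $W(X)$ be the sum over the basis elements of $\kb y{i,s}-x\kb{y'}{j,s'}$ plus its adjoint, where $x$ is the corresponding coordinate of $X$. Then $W(X)$ contains only terms of the first kind in (\ref{special}). Moreover $\iota^\dagger W(X)\iota=0$ and $-\iota^\dagger W(X)Q^{-1}W(X)\iota=X$.

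Put $A(X)=\Lambda Q+\sqrt\Lambda\,W(X)$. By Lemma \ref{L1}, we can fix $\Lambda$ so large that the following holds. Whenever $\|X-H_*\|\leq1$ and $A'$ is Hermitian with $\|A'-A(X)\|\leq\frac12$, there are an isometry $\tilde\iota$ and a Hermitian matrix $K$, continuous in $(X,A')$, with
\begin{equation}\label{gadget}
A'\tilde\iota=\tilde\iota K,\qquad \|\tilde\iota-\iota\|\leq\epsilon',\qquad \|K-X\|\leq1 .
\end{equation}
The matrix $A(X)$ has the form (\ref{special}). Its $\Gamma_i$ are continuous in $X$, and its $B_s$ do not depend on $X$.

\subsection{The degenerate levels}
Take modes $a_j$, $-\bar s\leq j\leq\bar s$. Let $\omega_0=1,\omega_1,\dots,\omega_{\bar s}$ be positive and rationally independent, with $2\sum_{s\geq1}\omega_s<1$, and let $\omega_{-s}=n_0-\omega_s$. Put $h_o=\sum_j\omega_ja_j^\dagger a_j$. A number state has integer energy only if modes $s$ and $-s$ are equally occupied for every $s$. Hence, for $n\in\mathcal I$, the eigenspace of $h_o$ with eigenvalue $n$ has the orthonormal basis
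\[
f_{n0}=|n\rangle,\qquad f_{ns}=a_s^\dagger a_{-s}^\dagger|n-n_0\rangle,\quad 1\leq s\leq\bar s .
\]
Let $f_n$ be the isometry which sends site $s$ to $f_{ns}$. With $\zeta=e^{2\pi\ii/d}$, $Z=\operatorname{diag}(\zeta,\dots,\zeta^d)$ and $g>0$, define
\[
U_g=\exp\Big(g\sum_j(Za_j^\dagger-Z^\dagger a_j)\Big),\qquad
H_0=U_gh_oU_g^\dagger=\sum_j\omega_j(a_j-gZ)^\dagger(a_j-gZ).
\]
This $H_0$ has the form (\ref{Ha}) with $H_p=0$. The isometry $V_n=U_g(I\otimes f_n)$ maps onto its eigenspace with eigenvalue $n$, and $V_n\to I\otimes f_n$ as $g\to0$.

\subsection{Producing the matrices $B_s$}
Since $Z$ has distinct eigenvalues, there are matrices $M_s$ with zero diagonal such that $[Z^\dagger,M_s]=B_s/2$. In (\ref{comp}), take
\[
W'=H_p+\frac1g\sum_{s=1}^{\bar s}\big(M_sa_s^\dagger+M_s^\dagger a_s\big).
\]
On vectors with finitely many quanta,
\[
\frac1gU_g^\dagger M_sa_s^\dagger U_g=\frac1gM_sa_s^\dagger+M_sZ^\dagger+\sum_j\big([M_s,Z]a_j^\dagger+[Z^\dagger,M_s]a_j\big)a_s^\dagger+O(g).
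\]
Only terms which conserve $h_o$ survive compression to one of its eigenspaces. The frequencies are distinct, so these terms sum to $Z^\dagger M_s+[Z^\dagger,M_s]a_s^\dagger a_s$. Since $f_n^\dagger a_s^\dagger a_sf_n=\kb ss$, we find that, as $g\to0$,
\[
V_n^\dagger W'V_n\to Y\otimes I+\sum_sB_s\otimes\kb ss,\qquad Y=H_p+\sum_s\big(Z^\dagger M_s+M_s^\dagger Z\big).
\]

One compensating mode removes $Y$. Give it weight $1$, a frequency $\nu_*>2n_0$, and the coupling $M_*=P_*\sqrt{\nu_*(Y+\|Y\|I)}$, where $P_*$ permutes an eigenbasis of $Y$ cyclically. This coupling is traceless, and the frequency is too high to cause a resonance. As $g\to0$, $U_g^\dagger M_*U_g\to M_*$ strongly, so $S_n(\nu_*,M_*)\to-(Y+\|Y\|I)\otimes I$. We now fix $g>0$ so small that, for all $n\in\mathcal I$,
\begin{equation}\label{gfix}
\Big\|V_n^\dagger W'V_n+S_n(\nu_*,M_*)+\|Y\|I-\sum_sB_s\otimes\kb ss\Big\|\leq\frac14,\qquad \|V_n-I\otimes f_n\|\leq\epsilon' .
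\end{equation}

\subsection{Producing the matrices $\Gamma_i$}
Take $M=\kb{i+1}i$, with indices modulo $d$. Up to a phase, $U_g^\dagger MU_g$ is $M$ times the displacement of every mode by $g\zeta^i(1-\zeta)=u\beta$, where $\beta=g|1-\zeta|$ and $u^{4d}=1$. This displacement equals $u^N\mathcal Du^{-N}$. Here $N$ is the total number operator, and $\mathcal D$ is the displacement of every mode by $\beta$, which has real matrix elements in the number basis. Each $f_{ns}$ has $n$ or $n-n_0+2$ quanta, so $u^{-N}f_n=u^{-n}f_n$ by the choice of $n_0$. Therefore
\[
S_n(\nu,M)=\kb ii\otimes\Xi_n(\nu),\qquad \Xi_n(\nu)=-f_n^\dagger\mathcal D^\dagger(h_o+\nu-n)^{-1}\mathcal Df_n ,
\]
and $\Xi_n(\nu)$ is real symmetric.

We verify (\ref{dual}) in the space of tuples $(\sum_i\kb ii\otimes\Gamma_{ni})_{n\in\mathcal I}$ with real symmetric $\Gamma_{ni}$. Each $i$ can be treated separately. Suppose that the $F_n$ are real symmetric and that $\sum_n\tr F_n\Xi_n(\nu)\geq0$ for all but finitely many $\nu>0$. This function is meromorphic with at most simple poles, and it would change sign at a pole. So all of its residues on $(0,\infty)$ vanish.

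Let $n$ be the largest index with $F_n\neq0$. For $k\in\{0,1,2\}^{\bar s}$, let $\varphi_k$ be the number state with $k_s$ quanta in mode $s$, $1\leq s\leq\bar s$, and none elsewhere. Its energy $E=\sum_sk_s\omega_s$ is less than $1$ and is a simple eigenvalue of $h_o$. At $\nu=n-E$, the functions $\Xi_{n'}$ with $n'<n$ are regular. The vanishing of the residue there gives
\[
v^TF_nv=0,\qquad v_s=\langle\varphi_k,\mathcal Df_{ns}\rangle .
\]
By (\ref{Dmat}), $v_0\neq0$ and
\[
\frac{v_s}{v_0}=\frac{\langle0|D(\beta)|n-n_0\rangle}{\langle0|D(\beta)|n\rangle}\,(\beta^2-k_s),\qquad 1\leq s\leq\bar s,
\]
where the first factor is nonzero and independent of $k$. Thus the quadratic polynomial $x\mapsto(1,x^T)F_n(1,x^T)^T$ vanishes on a product grid with three values in each coordinate. It is therefore identically zero, so $F_n=0$. This contradiction proves (\ref{dual}).

\subsection{Exact assignment}
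Let $\mathcal B$ be the set of tuples $X=(X_n)_{n\in\mathcal I}$ of Hermitian matrices with $\max_n\|X_n-H_*\|\leq1$. By Lemma \ref{L2}, there are further compensating modes, with weights continuous in $X$, whose total shift on level $n$ is $\|Y\|I$ plus the first sum in the form (\ref{special}) of $A(X_n)$. By (\ref{gfix}), the limit (\ref{shift}) on level $n$ is then within $\frac14$ of $A(X_n)$.

By Lemma \ref{L1}, we can fix $\lambda$ so that, for all $X\in\mathcal B$ and $n\in\mathcal I$,
\[
H_a\tilde V_n=\tilde V_n(\lambda n+A_n'),\qquad \|A_n'-A(X_n)\|\leq\tfrac12,\qquad \|\tilde V_n-V_n\|\leq\epsilon',
\]
with $A_n'$ continuous in $X$. Applying (\ref{gadget}) to each $A_n'$ gives isometries $\tilde\iota_n$ and a continuous map $X\mapsto(K_n)$ with $\|K_n-X_n\|\leq1$. By Lemma \ref{L3}, there is an $X$ for which every $K_n$ equals $H_*$. For this choice, $\hat V_n=\tilde V_n\tilde\iota_n$ satisfies
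\[
H_a\hat V_n=\hat V_n(\lambda n+H_*),\qquad \|\hat V_n-(I\otimes f_n)\iota\|\leq3\epsilon' .
\]

Define
\[
\hat{\mathcal E}_t=\sum_{n\in\mathcal I}\gamma_ne^{-\ii\lambda nt}\hat V_n,\qquad
\mathcal E_t=\sum_{n\in\mathcal I}\gamma_ne^{-\ii\lambda nt}f_n\big|_{\C^{d_c}} .
\]
The $f_n$ have orthogonal ranges, so $\mathcal E_t$ is an isometry. We have $e^{-\ii H_at}\hat{\mathcal E}_\tau=\hat{\mathcal E}_{t+\tau}e^{-\ii H_*t}$ exactly, and $\|\hat{\mathcal E}_t-I\otimes\mathcal E_t\|\leq3n_0\epsilon'=\epsilon/2$. Together with (\ref{coh}), this proves the second main result.

\begin{theorem}\label{T3}
Consider a plant of finite dimension $d\geq2$ with any Hamiltonian $H_p$. Let $H_*$ be a Hermitian matrix on $\C^d\otimes\C^{d_c}$, let $\xi\in\C^{d_c}$ be a unit vector, and let $\epsilon>0$. Then there are a linear observer (\ref{Ha}), a coherent state $\chi$, and isometries $\mathcal E_t:\C^{d_c}\to\mathfrak H_o$, such that $\|\chi-\mathcal E_0\xi\|\leq\epsilon$ and
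\begin{equation}\label{univ}
\big\|e^{-\ii H_at}(I\otimes\mathcal E_\tau)-(I\otimes\mathcal E_{t+\tau})e^{-\ii H_*t}\big\|\leq\epsilon\qquad\text{for all }t,\tau\in\R .
\end{equation}
\end{theorem}

\begin{remark}
The encoding $\mathcal E_t$ does not act on the plant. Consider an experiment with $r$ periods of evolution of any prescribed lengths, separated by arbitrary instantaneous operations or measurements on the plant and an ancilla. Dilate these operations to unitaries and apply (\ref{univ}) once for each period. The final states of the plant, ancilla and measurement records under $(H_a,\chi)$ and $(H_*,\xi)$ are then within trace distance $(r+1)\epsilon$. Mixed initial states of the controller are covered by purification.

In particular, take any cost which is continuous under uniform convergence of the plant state trajectory, including infinite horizon averages. Its infimum over linear controllers (\ref{Ha}) in coherent states is no larger than its infimum over all initially uncorrelated, time-invariant, finite level controllers. Theorem \ref{T3} does not make the controller variables available as quadratures, which is why Theorem \ref{T2} needs its own construction.
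\end{remark}

\section{Illustrative Example}
Consider a qubit with $H_p=\frac\Delta2\sigma_1$, $\Delta>0$, and $z_p=\sigma_3$. Then $z_f(t)=\sigma_3\cos\Delta t+\sigma_2\sin\Delta t$. Let $T=2\pi/\Delta$, and compare observers by the cost
\[
\mathcal C=\frac1T\int_0^T\|z_o(t)-z_f(t)\|_\chi^2\,dt .
\]

For a measurement-based observer, the outputs at times $t$ and $t+T/4$ have a joint spectral measure. Its compression by $J$ has the form $(I+v(y)\cdot\sigma)\,p(dy)$, where $p$ is a probability measure and $|v|\leq1$. Let $v_1,v_2$ be the components of $v$ along the orthogonal axes of $z_f(t)$ and $z_f(t+T/4)$. In the maximally mixed plant state, the two squared errors are
\[
\int(y_k^2-2y_kv_k+1)\,dp\geq1-\int v_k^2\,dp,\qquad k=1,2 .
\]
Their sum is at least $1$, in agreement with the trade-off of \cite{B13}. Hence $\mathcal C\geq\frac12$. Equality is attained by measuring $\sigma_3$ at time zero and reporting the result multiplied by $\cos\Delta t$.

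For the observer of Section \ref{S5}, we have $L_1=\sigma_3$, $G=\sigma_3^N$ and $z_o=\frac1{2m}\sum_jq_j$. Without compensating modes, the plant Hamiltonian on the lowest level would be $V_0^\dagger H_pV_0=e^{-2m}H_p$, so the precession on that level would nearly stop. The compensating modes replace $H_p$, on the first $\bar k+1$ levels, by an effective Hamiltonian corresponding to
\[
GH_pG^\dagger=\tfrac\Delta2\,\sigma_1(-1)^N .
\]
This operator flips the spin and reflects all of the pointers together. For the ideal Hamiltonian $\lambda H_0+GH_pG^\dagger$, we have $z_p(t)J=z_f(t)J$ exactly, and
\[
\|z_o(t)-z_p(t)\|_\Omega^2=\Big(\frac1m\sum_{j=1}^m\cos\lambda\omega_jt\Big)^2+\frac1{4m},
\]
which has mean value $3/(4m)$.

For any fixed $m$, the estimates of Section \ref{S5} give linear observers whose cost is arbitrarily close to this value. The factor $d$ in (\ref{mean}) drops out because $e_1$, applied to any linear combination of the $V_k$, is here a multiple of an isometry. Thus two pointer modes, together with their compensating modes, give a cost near $\frac38$, which is below that of every measurement-based observer. Increasing $m$ takes the cost to zero.

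\section{Conclusions}
For a finite level plant with a known Hamiltonian and unrestricted coupling, commutation at equal times is the only obstruction to windowed mean square tracking with small back-action. A closed linear observer in the vacuum achieves this for variables which no measurement-based observer can follow. Closed linear systems in coherent states can also reproduce, to any accuracy and uniformly in time, the action on the plant of every initially uncorrelated, time-invariant, finite level controller. Both results are existence theorems. The number of modes and the gains needed for a given accuracy remain to be determined.

\end{document}
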